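# PLANAR AND NON-PLANAR DIAGRAMS IN THE DIAGRAM FORMULA FOR WIENER–ITÔ INTEGRALS.

Claude

*Autonomous unpublished manuscript*

> The semi-invariants of a Wiener–Itô integral are sums of integrals $F_\gamma$ indexed by connected diagrams. Major's Basic Estimate gives one bound for all connected diagrams with a given number of rows. I ask which diagrams can reach a bound of this kind. Take a diagram with $m\ge3$ rows that stays connected when any row is deleted, and arbitrary kernels whose partition norms satisfy $V_1\le a$, $V_2\le b$, $V_3\le\delta b$. Then $|F_\gamma|\le a^2b^{m-2}$. I prove that this order of magnitude remains attainable as $\delta\to0$ if and only if the diagram is planar. For non-planar diagrams the bound gains a factor that depends only on $\delta$ and tends to zero, though very slowly. It follows that the Basic Estimate is not asymptotically sharp for any non-planar diagram. The proof uses Wagner's theorem and von Neumann entropy on a tree.

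## 1. Introduction. Formulation of the main results.

This paper is about the size of the individual terms in the diagram formula. I begin with the notation, which follows Major [14].

A *kernel* is a real square integrable function $f(x_1,\dots,x_k)$ whose variables range over a space with a $\sigma$-finite measure $\mu$. For $1\le s\le k$ put
$$
V_s(f)=\sup\int f(x_1,\dots,x_k)\prod_{r=1}^s g_r(x_j,\ j\in A_r)\prod_{j=1}^k\mu(dx_j). \tag{1.1}
$$
The supremum is over all partitions of $\{1,\dots,k\}$ into non-empty sets $A_1,\dots,A_s$ and all test functions $g_r$ of $L_2$-norm at most 1. For $s>k$ put $V_s(f)=0$. Thus $V_1(f)$ is the $L_2$-norm $\|f\|$, and $V_2(f)$ is the largest operator norm obtained by dividing the variables into two groups.

A (closed) *diagram* $\gamma$ has $m$ rows, with $k_j$ vertices in the $j$-th row. The vertices are paired by edges, and no edge lies inside a row. Let $f_j$ be a kernel of $k_j$ variables, one for each vertex of the $j$-th row. Identify the variables at the two ends of every edge and integrate the product $f_1\cdots f_m$. The result is denoted by $F_\gamma$. For non-atomic $\mu$ and the corresponding white noise $\mu_W$, the $m$-th semi-invariant of the Wiener–Itô integral $\int f\,\mu_W(dx_1)\cdots\mu_W(dx_k)$ is the sum of $F_\gamma(f,\dots,f)$ over the connected diagrams with $m$ rows of length $k$.

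I regard a diagram as a multigraph whose nodes are its rows. The words *connected* and *planar* refer to this multigraph, with no order of the edges around a row prescribed. A *cut row* is a row whose deletion disconnects the diagram.

A *contraction* of two kernels is obtained by identifying $q\ge1$ variables of the first with $q$ variables of the second and integrating their product in these variables. The other variables are called *open*. Contracting two adjacent rows of a diagram along all their common edges does not change $F_\gamma$.

The starting point is the following pair of results from [14].

**Theorem A.** *Let $0<R\le1$.*

*(Basic Estimate.) If $\gamma$ is connected, $m\ge2$, and $V_s(f_j)\le R^{s-1}$ for all $j$ and $s$, then $|F_\gamma|\le R^{m-2}$.*

*(Main Inequality.) If two kernels satisfy $V_s\le R^{s-2}$ for all $s$, then so does every contraction of them that has an open variable.*

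The Basic Estimate uses nothing about a connected diagram except the number of its rows. Does the smallness of the higher norms $V_s$ in fact distinguish between diagrams? The main result says that $V_3$ already does, and that what it detects is planarity. Put
$$
\omega(\delta)=2\left(\log\log\frac1\delta\right)^{-1/288},\qquad 0<\delta<\frac1e. \tag{1.2}
$$

**Theorem about planar and non-planar diagrams.** *Let $\gamma$ be a connected diagram with $m\ge3$ rows and no cut row, and let $0<\delta<1/e$. Consider kernels such that, for some $a,b>0$,*
$$
V_1(f_j)\le a,\qquad V_2(f_j)\le b,\qquad V_3(f_j)\le\delta b,\qquad 1\le j\le m. \tag{1.3}
$$

*(a) For all such kernels, $|F_\gamma|\le a^2b^{m-2}$.*

*(b) If $\gamma$ is planar, then for every $\delta$ there are $a,b>0$ and kernels satisfying (1.3) with $F_\gamma=a^2b^{m-2}$.*

*(c) If $\gamma$ is not planar, then all kernels satisfying (1.3) obey*
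$$
|F_\gamma|\le\omega(\delta)\,a^2b^{m-2}. \tag{1.4}
$$

Under the conditions of the Basic Estimate, cut rows may be allowed.

**Improved Basic Estimate.** *Let $\gamma$ be a connected non-planar diagram with $m$ rows. If $V_s(f_j)\le R^{s-1}$ for all $j$ and $s$, where $0<R<1/e$, then*
$$
|F_\gamma|\le\omega(R)\,R^{m-2}. \tag{1.5}
$$

*Remark.* The substance of the theorem is part (c). The factor $\omega(\delta)$ does not depend on the diagram, the measure space or the ratio $a/b$, and no symmetry or positivity of the kernels is assumed. Because of the slow decay of $\omega$, the result should be read as a qualitative one.

Some condition on $V_3$ is needed. The indicator of $x_1=\dots=x_k$ on $n$ points with counting measure has $V_1^2=n$ and $V_2=1$, and it gives $F_\gamma=n$ for every connected diagram. No converse of the Improved Basic Estimate is claimed; see Section 5.

Call a connected non-planar diagram *minimal* if it becomes planar whenever two adjacent rows are contracted. Both (1.4) and (1.5) will be deduced from the following special case.

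**Simplified version of the theorem.** *Let $\gamma$ be a minimal diagram whose kernels satisfy $V_1^2\le n$, $V_2\le1$ and $V_3\le\delta$, where $n>0$ and $0<\delta<1/e$. Then $|F_\gamma|\le\omega(\delta)n$.*

*Reduction of the Improved Basic Estimate to the simplified version.* The kernels $f_j/R$ satisfy $V_s\le R^{s-2}$. Contract adjacent rows as long as the diagram can be kept non-planar. By the Main Inequality, the kernels of the resulting minimal diagram still satisfy $V_s\le R^{s-2}$. The simplified version with $n=R^{-2}$ and $\delta=R$ gives $R^{-m}|F_\gamma|\le\omega(R)R^{-2}$. ∎

Section 2 gives some consequences and a comparison with earlier work. Section 3 proves part (a) and reduces part (c) to an estimate about what I call linked kernels. Section 4 proves that estimate by means of a result called the Broadcasting Inequality. Section 5 proves part (b) and discusses what remains open.

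## 2. Some consequences. Comparison with earlier results.

The first consequence is immediate from (1.5). Fix $k$ and $m$, and let $f$ be a kernel of $k$ variables with $V_s(f)\le R^{s-1}$ for all $s$. As $R\to0$, the $m$-th semi-invariant of its Wiener–Itô integral equals the sum of $F_\gamma$ over the connected *planar* diagrams plus $o(R^{m-2})$, uniformly in $f$.

The second consequence concerns a random matrix $\Xi=\sum_i\xi_iA_i$, where the $A_i$ are real symmetric $d\times d$ matrices and the $\xi_i$ are independent standard normal variables. Its usual parameters are
$$
\sigma^2=\Big\|\sum_iA_i^2\Big\|_{\rm op},\qquad
v^2=\sup_{\operatorname{tr}BB^*\le1}\sum_i(\operatorname{tr}A_iB)^2,\qquad
\sigma_*^2=\sup_{|x|=|y|=1}\sum_i\langle x,A_iy\rangle^2,
$$
with real $B,x,y$.

**Corollary about Gaussian random matrices.** *If $v\le K\sigma$ and $\sigma_*\le\delta\sigma$, where $K\ge1$ and $0<\delta<1/e$, then for $p=1,2,\dots$*
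$$
\frac1d\,E\operatorname{tr}\Xi^{2p}\le\Big(16^p+(2p-1)!!\,K^{2p-2}\omega(\delta)\Big)\sigma^{2p}. \tag{2.1}
$$
*Hence, along any sequence of such matrices with $v/\sigma$ bounded and $\sigma_*/\sigma\to0$, the expected proportion of eigenvalues of modulus above $c\sigma$ tends to zero for every $c>4$.*

*Proof.* The case $p=1$ is clear, so let $p\ge2$. The kernel $f(i,x,y)=A_i(x,y)$ has $V_1^2\le d\sigma^2$, $V_2=\max(\sigma,v)$ and $V_3=\sigma_*$. By Wick's formula, $E\operatorname{tr}\Xi^{2p}$ is the sum of $F_\gamma$ over the $(2p-1)!!$ diagrams obtained by pairing the rows of a cycle of length $2p$ by chords. These diagrams have no cut row, so (1.4) bounds the non-planar terms.

In a planar drawing each chord lies inside or outside the cycle, and chords on the same side do not cross. The pairing is therefore determined once we know, at each row, the side of its chord and whether the chord opens or closes there. So there are at most $4^{2p}$ planar terms. Each has modulus at most $\operatorname{tr}(\sum A_i^2)^p\le d\sigma^{2p}$ by Buchholz's inequality [3]. This proves (2.1).

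For the last statement, apply Markov's inequality, pass to the limit with $p$ fixed, and then let $p\to\infty$. ∎

Bandeira, Boedihardjo and van Handel [1] compare the $2p$-th root of the left side of (2.1) with that of a free model, with error $2p^{3/4}(\sigma v)^{1/2}$. Their norm bounds were recently sharpened in [2]. These results confine the spectrum when $\Xi$ is nearly free. The corollary controls only the bulk of the spectrum, but it applies without freeness.

For example, it covers $G\otimes1+1\otimes G'$ with independent Gaussian Wigner matrices $G,G'$ of the same size. The limiting spectrum of this matrix reaches $2\sqrt2\,\sigma$, beyond the free bound $2\sigma$. The analogous sum of $r$ terms reaches $2\sqrt r\,\sigma$, so the condition on $v$ cannot be dropped.

The third consequence illustrates how (1.4) can serve as an inverse theorem.

**Corollary about approximate symmetric cocycles.** *Let $G$ be a finite abelian group and $u\colon G^2\to\mathbb C$, $|u|\le1$. Let $x,y,z,w$ be independent and uniform on $G$, and let $0<\delta<1/e$. Suppose that $|E\,u(x,y)g_1(x)g_2(y)g_3(x+y)|\le\delta$ whenever $E|g_i(x)|^2\le1$ for $i=1,2,3$. Then*
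$$
\left|E\,u(x,y)\,u(z,w)\,u(x+y,z+w)\,\overline{u(x,z)\,u(y,w)\,u(x+z,y+w)}\right|\le64\,\omega(\delta).
$$

*Proof.* Take counting measure and put $f(x,y,t)=|G|^{-1/2}u(x,y)1_{\{t=x+y\}}$. The expectation equals $F_\gamma/|G|$, where $\gamma$ is the complete bipartite graph $K_{3,3}$ with $f$ on one class and $\bar f$ on the other. The real and imaginary parts of $f$ satisfy (1.3) with $a^2=|G|$ and $b=1$. Expand $F_\gamma$ into $2^6$ terms and apply (1.4). ∎

Related inverse problems are studied in [6] and [20]. I do not claim that this last corollary is beyond their methods.

I turn to earlier estimates of diagrams. Latała [11] determined the moments of a Gaussian chaos in terms of partition norms, up to constants, and Lehec [12] gave another proof. Their theorem bounds the sum of all diagrams, not the separate terms. Schulte and Thäle [18] bound single diagrams using contraction norms and matching numbers. Mingo and Speicher [15], and Collins and Yuan [4], give sharp operator norm bounds for related sums, and part (a) is an elementary estimate of that type.

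The dominance of planar diagrams in matrix models goes back to 't Hooft [7], and the example in part (b) is his construction. In those models the kernels have a prescribed index structure, and one counts faces. In part (c) only three norms are known. I know of no earlier result that derives the dominance of planar diagrams from such conditions.

## 3. Contraction of diagrams. Linked kernels.

We may assume that all variables range over finite sets with counting measure. Indeed, applying a finite rank orthogonal projection of $L_2(\mu)$ in every variable does not increase any $V_s$. Such projections approximate the kernels in $L_2$, and $F_\gamma$ is continuous because $|F_\gamma|\le\prod\|f_j\|$ by the Schwarz inequality. Dividing the kernels by $b$, we may also assume $b=1$. I then write $n=a^2$.

Variables will be called *legs*, and the name of a leg also denotes the Euclidean space of functions of that variable. A kernel is *tame* if it has at least two legs and
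$$
V_1^2\le n,\qquad V_2\le1,\qquad V_3\le\delta.
$$
Merging several legs into one preserves tameness, provided that two legs remain. The next lemma is a variant of Major's Main Inequality.

**Lemma 1.** *A contraction of two tame kernels is tame if each of them keeps an open leg.*

*Proof.* Call the kernels $f$ and $g$. The contraction has norm at most $V_1(f)V_2(g)\le\sqrt n$.

Now test it against $s$ functions of norm at most 1, where $s=2$ or $3$. One of the kernels, say $f$, shares legs with at least $s-1$ test functions. We can therefore choose a test function $z$ which shares a leg with $g$, such that all the others share legs with $f$. Let $z'$ be the contraction of $g$ and $z$. Then $\|z'\|\le V_2(g)\le1$, and $z'$ shares a leg with $f$.

For $s=3$, call the other test functions $x$ and $y$. Let $p$ and $q$ index the values of the legs, if any, that they share with $g$. The tested value is
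$$
\sum_{p,q}\langle f,\,x_p\otimes y_q\otimes z'_{pq}\rangle\le V_3(f)\sum_{p,q}\|x_p\|\,\|y_q\|\,\|z'_{pq}\|\le V_3(f).
$$
For $s=2$, omit $y$ to get the bound $V_2(f)$. ∎

Adding rows one at a time gives the following rule. *A connected set of rows with tame kernels has a tame contraction if every row has a leg that does not lead to another row of the set.*

*Proof of part (a), and reduction of part (c) to the simplified version.* Let $\gamma$ have at least three rows and no cut row. Any two adjacent rows both have edges to further rows, so their contraction is tame by Lemma 1.

Every row $c$ has a neighbour $c'$ such that $\gamma-\{c,c'\}$ is connected. If $\gamma-c$ has no cut row, any neighbour will do. Otherwise take an end block of $\gamma-c$. The row $c$ must have a neighbour in it other than its cut row, since $\gamma$ has no cut row. Contracting $c$ and $c'$ creates no cut row. By repeating this we arrive at two tame rows, and the Schwarz inequality gives $|F_\gamma|\le n$. This is part (a).

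Suppose that $\gamma$ is non-planar but not minimal. Then contracting some adjacent rows $u,w$ leaves a non-planar diagram. If this creates a cut row, that row is the merged one. In that case take a non-planar block of the new diagram, and a component of $\gamma-\{u,w\}$ disjoint from the block. Choose $c$ in this component and $c'$ as above, and contract $c,c'$ instead of $u,w$. No cut row is created, and the non-planar block is still a minor of the result.

Thus we reach a minimal diagram with tame kernels and the same value $F_\gamma$. ∎

Non-planarity will be used to construct kernels of the following kind.

**Definition of linked kernels.** *A tame kernel $W$ is linked if, for every division of its legs into two non-empty classes, $W$ is a contraction of two tame kernels whose open legs are these two classes.*

Write $\|\cdot\|_{S_p}$ for the Schatten norms. With respect to every division of its legs, a linked kernel is a product of two matrices of Hilbert–Schmidt norm at most $\sqrt n$. Hence
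$$
\|W\|_{S_1}\le n. \tag{3.1}
$$
By Hölder's inequality for the singular values,
$$
\|W\|^2\ge\varepsilon n\quad\text{implies}\quad\|WW^*\|^2\ge\frac{\|W\|^6}{\|W\|_{S_1}^2}\ge\varepsilon^3n. \tag{3.2}
$$

**Lemma 2.** *A contraction of two linked kernels along at least two legs is linked if each of them keeps an open leg.*

*Proof.* It is tame by Lemma 1. Given a division of its open legs, add one contracted leg to the first class and the other contracted legs to the second class. Factor both kernels according to these classes. Contract the two first factors with each other, and the two second factors with each other. Both results are tame by Lemma 1, and they give the required factorization. ∎

The following result is proved in Section 4.

**Estimate about linked kernels.** *If a linked kernel $W$ has six legs and $\|W\|^2=\varepsilon n$, then*
$$
\varepsilon\le\frac{260}{\log\log(1/\delta)}. \tag{3.3}
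$$

*Proof of the simplified version with the help of this estimate.* Write $|F_\gamma|=\eta n$. I construct linked kernels with four, five and six legs in turn.

*Step 1. There is a linked kernel $W$ with four legs and $\|W\|^2\ge\eta^4n$.*

By Wagner's theorem [19], $\gamma$ has $K_5$ or $K_{3,3}$ as a minor. The branch sets can be enlarged to cover all rows, and by minimality each is then a single row. So either $\gamma$ has five pairwise adjacent rows, or it has six rows and contains $K_{3,3}$.

In the first case, let $W$ be the contraction of four rows, where the edges from any one of them to the fifth row are merged into one leg. By the rule after Lemma 1, every non-empty subset of the four rows has a tame contraction. So $W$ is linked. Moreover $\eta n\le\sqrt n\,\|W\|\le n$, which gives $\|W\|^2\ge\eta^2n\ge\eta^4n$.

In the second case, let the classes of $K_{3,3}$ be $\{1,3,5\}$ and $\{2,4,6\}$. If both classes contained adjacent pairs, contracting the two remaining rows would give $K_5$, contrary to minimality. So assume that no two of the rows $2,4,6$ are adjacent.

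Let $B$ be the contraction of the rows $1,2,3,4$. It is tame. Regard it as a matrix whose first index consists of the edges to row 6 and whose second index consists of the edges to row 5. Let $Y$ be the contraction of rows 6 and 5, indexed in the same way. Then $\|Y\|_{S_1}\le n$ and $\|Y\|_{\rm op}\le1$, so
$$
\eta n=|\langle B,Y\rangle|\le\|B\|_{S_4}\|Y\|_{S_{4/3}}\le\|B\|_{S_4}\,n^{3/4}.
$$
Thus the tame kernel $W=BB^*$ satisfies $\|W\|^2\ge\eta^4n$.

This kernel is the contraction of two squares $1,2,3,4$ and $1',2',3',4'$. They are joined by edges $22'$ and $44'$, and possibly also $11'$ and $33'$. After merging, $W$ has one leg at each of $1,3,1',3'$. The three divisions of these legs into pairs are realized by the following divisions of the rows:
$$
\{1,2,3,4\}\,|\,\{1',2',3',4'\},\qquad
\{1,2,2',1'\}\,|\,\{3,4,4',3'\},\qquad
\{1,2,2',3'\}\,|\,\{3,4,4',1'\}.
$$
All six sets satisfy the rule after Lemma 1.

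To separate the leg at row 1 from the other three, take row 1 as one factor. The other factor is the contraction of the tame path $2,3,4$ with the tame second square, and it is tame by Lemma 1. The other single legs are treated in the same way. So $W$ is linked.

*Step 2. If $W$ is linked, has four legs, and $\|W\|^2\ge\varepsilon n$, then there is a linked kernel $Z$ with five legs and $\|Z\|^2\ge\varepsilon^{24}n$.*

Call the legs $X_1,\dots,X_4$. Let $P$ be the contraction of two copies of $W$ along $X_3,X_4$, and $Q$ the contraction along $X_2,X_4$. These are positive semidefinite operators of norm at most 1 on $X_1\otimes X_2$ and $X_1\otimes X_3$. By Lemma 2 they are linked kernels. In particular
$$
Q=\sum_e\Lambda_e\otimes\Lambda'_e,
$$
where $\Lambda_e$ acts on $X_1$, $\Lambda'_e$ acts on $X_3$, and $\Lambda,\Lambda'$ are tame kernels with three legs. Define
$$
Z_e=P(\Lambda_e\otimes1)P.
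$$
With $e$ as its fifth leg, $Z$ is tame by Lemma 1.

To see that $Z$ is linked, take a division of its legs with $e$ in the first class. In each copy of $P$, add the contracted leg $X_1$ to the first class and the contracted leg $X_2$ to the second, and factor $P$ accordingly. Join the two first factors through $\Lambda$, and join the two second factors directly. Both results are tame by Lemma 1.

Now let $P$ and $Q$ act on the vector $W$, with negative powers taken on the range. By (3.1), $\|Q^{-1/4}W\|^2=\operatorname{tr}Q^{1/2}\le n$. By (3.2) and two applications of the Schwarz inequality,
$$
\varepsilon^3n\le\operatorname{tr}P^2=\langle W,PW\rangle\le n^{1/2}\|Q^{1/4}PW\|\le n^{3/4}\|Q^{1/2}PW\|^{1/2}.
$$
Let $\rho$ be the contraction of two copies of $W$ along $X_4$. Then $\|\rho\|\le\sqrt n$, and
$$
\varepsilon^{12}n\le\langle W,PQPW\rangle=\Big\langle\rho,\sum_eZ_e\otimes\Lambda'_e\Big\rangle\le\sqrt n\,\|Z\|\,V_2(\Lambda')\le\sqrt n\,\|Z\|.
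$$
This proves Step 2.

*Step 3.* Contract two copies of $Z$ along two legs. By Lemma 2 the result is a linked kernel with six legs. By (3.2), its squared norm is at least $\eta^{4\cdot24\cdot3}n=\eta^{288}n$. Now (3.3) gives $\eta\le\omega(\delta)$. ∎

## 4. The proof of the estimate about linked kernels.

A kernel of norm 1 will be called a *state*. For a set $X$ of its legs, write it as a matrix $\Psi$ with first index $X$, and put
$$
\rho_X=\Psi\Psi^*,\qquad H(X)=-\operatorname{tr}\rho_X\log\rho_X,\qquad H(X|B)=H(XB)-H(B).
$$
Here $XB$ denotes the union of two disjoint sets of legs. I use the strong subadditivity theorem of Lieb and Ruskai [13] in its two forms:
$$
H(XYZ)+H(X)\le H(XY)+H(XZ), \tag{4.1}
$$
$$
H(Y)+H(Z)\le H(XY)+H(XZ). \tag{4.2}
$$
By (4.1), enlarging $B$ cannot increase $H(X|B)$.

I also use that, for every positive definite matrix $\tau$ on $B$,
$$
e^{-H(X|B)}\le\operatorname{tr}\tau\cdot\operatorname{tr}\Big[\big(\rho_{XB}(1\otimes\tau^{-1/2})\big)^2\Big]. \tag{4.3}
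$$
Indeed, $-H(X|B)$ is at most the relative entropy of $\rho_{XB}$ with respect to $1\otimes\tau/\operatorname{tr}\tau$, and relative entropy is at most the sandwiched Rényi divergence of order 2 (see [16]).

The next inequality is where the smallness of $V_3$ is exploited. It limits how well many disjoint observers can all know one leg of a tame kernel.

**The Broadcasting Inequality.** *Let $T$ be a tame kernel with legs $X,X',J$. Let $S$ be a kernel with legs $J,B_1,\dots,B_M$, where $M\le1/\delta$. Suppose that $\|S\|^2\le n$ and that $S$ has norm at most 1 as an operator from $J$ to $B_1\otimes\dots\otimes B_M$. Let $\Phi$ be the contraction of $T$ and $S$ along $J$, with $\|\Phi\|^2=\varepsilon n>0$. Then in the state $\Phi/\|\Phi\|$,*
$$
\frac1M\sum_{j=1}^MH(X|B_j)\ge\frac12\log M-\log\frac{10}{\varepsilon^2}. \tag{4.4}
$$

I first show how (4.4) implies (3.3). Copies of $W$ are glued into a tree, and the entropy of the two ends of a path is followed as the path is doubled. The comparison of this entropy with the uncertainty of the midpoint is modelled on the entropy theory of random walks [9] and on the decomposition into sums and fibres in [5].

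*Proof of the estimate about linked kernels.* We may assume $0<\varepsilon\le1$. Group the six legs into three pairs $K_i=X_iX_i'$, $i=1,2,3$. Let $\Psi_i$ be the state $W/\|W\|$ written as a matrix with first index $K_i$, and put $\rho_i=\Psi_i\Psi_i^*$.

Consider a finite tree in which every node has three edges, coloured $1,2,3$. An edge either joins two nodes or has a free end. Put $W/\|W\|$ at every node and $\rho_i^{-1/2}$ on every inner edge of colour $i$, and contract.

Attaching a new node to a free edge of colour $i$ amounts to applying
$$
U_i=\Psi_i^*\rho_i^{-1/2}
$$
to that edge. This operator has norm 1, is isometric on the range of $\rho_i$, and satisfies $U_i\rho_iU_i^*=\Psi_i^*\Psi_i$. By induction every such tree defines a state, in which each free edge of colour $i$ has the matrix $\rho_i$. The joint matrix of two free edges depends only on the path between them, since the tree can be grown from that path.

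A path with $L$ nodes and two free end edges is described by a word $w=(i_0,\dots,i_L)$ of colours in which neighbouring letters differ. Let $H(w)$ be the joint entropy of the legs $X_{i_0}$ and $X_{i_L}$ at its two ends. It does not change when the word is reversed. Let $h=\frac13\sum_iH(X_i)$, and let $d_L+h$ be the average of $H(w)$ over all these words. I prove three relations:
$$
d_L\ge0\quad\text{for all }L\ge1, \tag{4.5}
$$
$$
d_2\le\frac{62}\varepsilon, \tag{4.6}
$$
$$
d_{2\ell+1}\le2d_{\ell+1}-\frac\ell2\log2+\log\frac{10}{\varepsilon^2}\qquad\text{if }2^\ell\le\frac1\delta. \tag{4.7}
$$

*Proof of (4.5).* Apply (4.2), where $X$ is the unprimed leg of the first edge and $Y,Z$ are the unprimed legs of the two possible last edges. Averaging gives $2h\le2(d_L+h)$.

*Proof of (4.6).* Write $W$ as a matrix with first index $K_i$, and put $\Gamma=W^*W$. The state of two nodes joined by an edge of colour $i$ is
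$$
\Psi_i^*\rho_i^{-1/2}\Psi_i=\Gamma^{1/2}/\|W\|.
$$
By Lemma 2, all powers $\Gamma^p$, $p\ge1$, are linked kernels with eight legs. So they satisfy (3.1) for every division of these legs. To pass to the square root, use
$$
s=\frac2\pi\int_0^\infty\frac{1-\cos ts}{t^2}\,dt,\qquad s\ge0.
$$
Substitute $\Gamma^{1/2}$ for $s$ and split the integral at $r>0$. This gives $\Gamma^{1/2}=C_r+D_r$, where $C_r$ is the integral over $[0,r]$. Expanding the cosine shows that, for every division of the legs,
$$
\|C_r\|_{S_1}\le n\sum_{p\ge1}\frac{r^{2p-1}}{(2p-1)!}\le ne^r.
$$
To an eigenvalue $s$ of $\Gamma^{1/2}$ there corresponds an eigenvalue of $D_r$ between $0$ and $\min(s,2/r)$. Since $\int_0^\infty\min(s,2/r)^2dr=4s$, relation (3.1) gives
$$
\int_0^\infty\|D_r\|^2dr\le4\operatorname{tr}\Gamma^{1/2}\le4n.
$$

Now divide the eight legs into the two end legs of the path and the other six. Let $\lambda_1\ge\lambda_2\ge\dots$ be the squared singular values of $\Gamma^{1/2}$ for this division. Their sum is $\varepsilon n$. Let $\nu$ be a random index with $P(\nu=q)=\lambda_q/(\varepsilon n)$, so that $H(w)$ is the Shannon entropy of $\nu$.

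Comparing $\Gamma^{1/2}$ with the best approximation of $C_r$ of rank at most $N$, we obtain for every $N>0$
$$
\sum_{q>N}\lambda_q\le2\|D_r\|^2+\frac{2\|C_r\|_{S_1}^2}N.
$$
With $N=ne^{3r}$ this yields
$$
E\log^+\frac\nu n=3\int_0^\infty P(\nu>ne^{3r})\,dr\le\frac3{\varepsilon n}(8n+2n)=\frac{30}\varepsilon.
$$
The numbers $\pi_q=\frac1{2n}\min(1,n^2/q^2)$, $q\ge1$, have sum at most 1. Hence
$$
H(w)\le E\log\frac1{\pi_\nu}\le\log(2n)+\frac{60}\varepsilon.
$$
On the other hand, $V_2(W)\le1$ shows that the eigenvalues of $\rho_{X_i}$ are at most $1/(\varepsilon n)$, so $h\ge\log(\varepsilon n)$. Therefore $d_2\le\log(2/\varepsilon)+60/\varepsilon\le62/\varepsilon$.

*Proof of (4.7).* Start from one node, keep its edge of colour $i$ free, and put $X=X_i$. To each of the other two edges attach $\ell$ full generations of nodes. Each side then has $M=2^\ell$ free edges. Let $Y$ and $Z$ be the unprimed legs of a free edge on the first side and of one on the second side. By (4.1),
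$$
H(X|YZ)\le H(XY)+H(XZ)-H(X)-H(YZ).
$$
The paths from $X$ to $Y$ and to $Z$ have $\ell+1$ nodes, and the path from $Y$ to $Z$ has $2\ell+1$ nodes. Choose the colour $i$, the order of the two sides, and the two free edges uniformly at random. Then each of the three words is uniformly distributed, and
$$
E\,H(X|YZ)\le2(d_{\ell+1}+h)-h-(d_{2\ell+1}+h)=2d_{\ell+1}-d_{2\ell+1}. \tag{4.8}
$$

For a lower bound, use that $W$ is linked. It is a contraction of a tame kernel $T$ with legs $X_i,X_i',J$ and a tame kernel $S_0$ carrying $J$ and the other four legs. Growing the tree replaces $S_0$ by $S=US_0$, where $\|U\|_{\rm op}\le1$, and the contraction of $T$ and $S$ still has squared norm $\varepsilon n$.

Match the free edges of the first side with those of the second, and let $B_1,\dots,B_M$ be the matched pairs. The Broadcasting Inequality applies. If $Y$ and $Z$ belong to $B_j$, then $H(X|YZ)\ge H(X|B_j)$. Averaging (4.4) over all matchings and over $i$ gives
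$$
E\,H(X|YZ)\ge\frac\ell2\log2-\log\frac{10}{\varepsilon^2}.
$$
Together with (4.8) this proves (4.7).

To finish, put $e_t=2^{-t}d_{2^t+1}$, and let $t_0$ be the least integer with $2^{2^{t_0}}>1/\delta$. Then $t_0\log2>\log\log(1/\delta)$. For $0\le t<t_0$, relation (4.7) with $\ell=2^t$ reads
$$
e_{t+1}\le e_t-\frac{\log2}4+2^{-t-1}\log\frac{10}{\varepsilon^2}.
$$
Sum these inequalities, and use (4.5), (4.6) and $\log(10/\varepsilon^2)\le3/\varepsilon$. We get
$$
0\le e_{t_0}\le\frac{65}\varepsilon-\frac{t_0\log2}4,
$$
which implies (3.3). ∎

The proof of the Broadcasting Inequality combines the recovery map of Petz [17] with the second moment calculation of Kesten and Stigum [10].

*Proof of the Broadcasting Inequality.* In this proof all spaces are complexified. Regard $T$ as an operator from $J$ to $X\otimes X'$. Splitting vectors into real and imaginary parts shows that, for complex unit vectors $x,y,u$,
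$$
|\langle x\otimes y,Tu\rangle|^2\le8\delta^2. \tag{4.9}
$$

For a matrix $A$ on $J$, let $\mathcal N_j(A)$ be the partial trace of $SAS^*$ over all factors except $B_j$. Put $\tau_j=\mathcal N_j(1)$, so that $\operatorname{tr}\tau_j\le n$. We may replace $B_j$ by the range of $\tau_j$ and so assume that $\tau_j$ is invertible. Define
$$
\mathcal P_j(A)=\tau_j^{-1/2}\mathcal N_j(A)\tau_j^{-1/2},\qquad
\Theta(A)=\frac1M\sum_{j=1}^MS^*\mathcal P_j(A)S,
$$
where $\mathcal P_j(A)$ acts on the factor $B_j$. The maps $\mathcal P_j$ preserve positivity and the identity matrix. For $A\ge0$ they satisfy
$$
\operatorname{tr}S^*\mathcal P_j(A)S=\operatorname{tr}\tau_j\mathcal P_j(A)=\operatorname{tr}SAS^*\le\operatorname{tr}A. \tag{4.10}
$$
For Hermitian $A,A'$ we have
$$
\operatorname{tr}A'\Theta(A)=\frac1M\sum_j\operatorname{tr}\mathcal N_j(A')\tau_j^{-1/2}\mathcal N_j(A)\tau_j^{-1/2}.
$$
So $\Theta$ is a symmetric positive semidefinite operator on the real Euclidean space of Hermitian matrices. It also preserves positivity, and $\Theta(1)=S^*S\le1$. Hence its eigenvalues lie in $[0,1]$.

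Let $(E_\kappa)$ be an orthonormal basis of the Hermitian matrices on $X$, and put $A_\kappa=T^*(E_\kappa\otimes1)T$. Since $T$ is real,
$$
\rho_{XB_j}=\frac1{\varepsilon n}\sum_\kappa\overline{E_\kappa}\otimes\mathcal N_j(A_\kappa).
$$
Therefore (4.3) with $\tau=\tau_j$ gives
$$
\frac1M\sum_je^{-H(X|B_j)}\le\frac1{\varepsilon^2n}\sum_\kappa\operatorname{tr}A_\kappa\Theta(A_\kappa). \tag{4.11}
$$

The partial trace $\operatorname{tr}_XTT^*$ has operator norm at most $V_2(T)^2\le1$, so
$$
\sum_\kappa\operatorname{tr}A_\kappa^2=\operatorname{tr}\big[(\operatorname{tr}_XTT^*)^2\big]\le n.
$$
Let $\mathcal E$ be the span of the eigenvectors of $\Theta$ with eigenvalue at least $\sqrt{2/M}$, and let $Y_\kappa$ be the orthogonal projection of $A_\kappa$ onto $\mathcal E$. Then
$$
\sum_\kappa\operatorname{tr}A_\kappa\Theta(A_\kappa)\le n\sqrt{2/M}+\sum_\kappa\operatorname{tr}Y_\kappa^2. \tag{4.12}
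$$

To bound the last sum I show that a single measurement estimates all elements of $\mathcal E$. Call a number $c$ *admissible* if there are finitely many matrices $G_r\ge0$ with $\sum_rG_r=1$, and real linear functionals $z_r$ on $\mathcal E$, such that
$$
\sum_rz_r(Y)G_r=Y,\qquad\sum_rz_r(Y)^2\operatorname{tr}G_r\le c\operatorname{tr}Y^2\qquad\text{for all }Y\in\mathcal E. \tag{4.13}
$$
Some finite $c$ is admissible, because positive matrices span the finite-dimensional space of Hermitian matrices.

I claim that if $c$ is admissible, then so is $(c+M)/2$. For $Y\in\mathcal E$ let $Y'=\Theta^{-1}Y\in\mathcal E$, so that $\operatorname{tr}Y'^2\le\frac M2\operatorname{tr}Y^2$. For $\mathbf r=(r_1,\dots,r_M)$ put
$$
G_{\mathbf r}=S^*\Big(\bigotimes_{j=1}^M\mathcal P_j(G_{r_j})\Big)S,\qquad
z_{\mathbf r}(Y)=\frac1M\sum_{j=1}^Mz_{r_j}(Y').
$$
Add the matrix $1-S^*S$ with the zero functional. The new matrices sum to 1, and $\sum z_{\mathbf r}(Y)G_{\mathbf r}=\Theta(Y')=Y$.

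The sum $\sum z_{\mathbf r}(Y)^2\operatorname{tr}G_{\mathbf r}$ is the average of $M^2$ terms indexed by pairs $(j,k)$. By (4.10) and (4.13), a term with $j=k$ is
$$
\sum_rz_r(Y')^2\operatorname{tr}S^*\mathcal P_j(G_r)S\le c\operatorname{tr}Y'^2.
$$
A term with $j\ne k$ equals $\operatorname{tr}S^*\mathcal P_j(Y')\mathcal P_k(Y')S$. It is at most $\operatorname{tr}Y'^2$ by the Schwarz inequality, Kadison's inequality $\mathcal P_j(Y')^2\le\mathcal P_j(Y'^2)$ (see [8]), and (4.10). The average is thus at most $(c/M+1)\frac M2\operatorname{tr}Y^2$, which proves the claim. By iteration, every $c>M$ is admissible.

For $G\ge0$ put $\tilde G=\operatorname{tr}_{X'}TGT^*$. Applying (4.9) to the eigenvectors of $G$ gives $\|\tilde G\|_{\rm op}\le8\delta^2\operatorname{tr}G$. Hence
$$
\sum_\kappa(\operatorname{tr}A_\kappa G)^2=\operatorname{tr}\tilde G^2\le8\delta^2\operatorname{tr}G\cdot\operatorname{tr}TGT^*.
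$$
Take $c>M$ and a system satisfying (4.13), with zero matrices omitted. By the Schwarz inequality,
$$
\begin{aligned}
\sum_\kappa\operatorname{tr}Y_\kappa^2&=\sum_{\kappa,r}z_r(Y_\kappa)\operatorname{tr}A_\kappa G_r\\
&\le\Big(c\sum_\kappa\operatorname{tr}Y_\kappa^2\Big)^{1/2}\Big(\sum_{\kappa,r}\frac{(\operatorname{tr}A_\kappa G_r)^2}{\operatorname{tr}G_r}\Big)^{1/2}
\le\Big(c\sum_\kappa\operatorname{tr}Y_\kappa^2\Big)^{1/2}(8\delta^2n)^{1/2}.
\end{aligned}
$$
Letting $c\to M$, we get $\sum_\kappa\operatorname{tr}Y_\kappa^2\le8M\delta^2n\le8n/M$. By (4.11) and (4.12),
$$
\frac1M\sum_je^{-H(X|B_j)}\le\frac{10}{\varepsilon^2\sqrt M}.
$$
Jensen's inequality now gives (4.4). ∎

## 5. On the sharpness of the results.

*Proof of part (b).* Draw $\gamma$ in the plane and choose an integer $N\ge\delta^{-2}$. Let the variable of an edge be a pair of numbers from $\{1,\dots,N\}$, one for each side of the edge, with counting measure. (To obtain a non-atomic example, replace the points by disjoint sets of measure 1.)

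The $k_j$ edges at the $j$-th row form $k_j$ corners, and two edge sides meet at each corner. Put $f_j=N^{1-k_j/2}$ if the two numbers agree at every corner, and $f_j=0$ otherwise. Then $V_1(f_j)=N$.

Consider test functions for a partition of the $k_j$ edges into $s\ge2$ classes. At least $s$ corners lie between different classes. Summation at any other corner is a partial trace of one test function, and it increases the norm of that function by a factor of at most $\sqrt N$. The remaining sum is at most the product of the norms, by the Schwarz inequality. Hence
$$
V_s(f_j)\le N^{1-k_j/2}N^{(k_j-s)/2}=N^{1-s/2},
$$
and (1.3) holds with $a=N$, $b=1$.

The product of the kernels is non-zero exactly when the numbers are constant along the boundary of every face. If the drawing has $e$ edges and $\varphi$ faces, Euler's formula gives
$$
F_\gamma=N^{m-e+\varphi}=N^2=a^2b^{m-2}.\qquad∎
$$

Two questions remain open.

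The first is the true rate in (1.4). The same construction on a surface of Euler characteristic $\chi$ gives $F_\gamma=N^\chi$ with $\delta=N^{-1/2}$. Since $K_5$ and $K_{3,3}$ can be drawn in the projective plane, $\omega(\delta)$ cannot be replaced by $o(\delta^2)$. I do not know whether it can be replaced by a constant times a positive power of $\delta$. The proof in Section 4 gains only a constant at each doubling of the path, and this is the source of the double logarithm.

The second question concerns planar diagrams under the exact conditions of the Basic Estimate. For rows of length 3, the kernels $f_j/N$ above satisfy these conditions with $R=N^{-3/4}$, but they give only $F_\gamma=R^{4(m-2)/3}$. So planarity is necessary for reaching the order $R^{m-2}$, but the example does not show that it is sufficient. For the tetrahedron, the supremum of $|F_\gamma|$ lies between $R^{8/3}$ and $R^2$ for these values of $R$, and I do not know its order.
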